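\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{\Large\textbf{Exact Minimax Rates for Prediction-Powered Conditional Estimation at Every Unlabeled Sample Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A conditional functional at a fixed covariate value is to be estimated from $n$ labeled observations, $N$ unlabeled covariates, and a black-box predictor with residuals of size $\epsilon$. Sui, Zhou, Zhou and Dai bounded the error of an RKHS-localized estimator for Sobolev kernels. Their bound is optimal up to logarithms when $\epsilon$ is fixed and $N$ grows fast enough. We find the minimax rate, up to constants, for all $n\ge1$, $N\ge0$ and $\epsilon\le1$. Over all bounded kernels and designs whose localization weight at regularization level $\lambda$ is $O(\lambda^{-\tau})$, the rate is
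\[
\epsilon\wedge\left\{\frac{\epsilon^2}{n}+\frac{1}{M\log\{e+n/(M\epsilon^2)\}}\right\}^{(1-\tau)/2},\qquad M=n+N.
\]
The logarithm in the denominator is attained by extrapolating recursively computed weights. Kernel ridge weights miss it for every choice of penalty. In the original Sobolev setting the term in $M$ drops out, and the exact rate does not depend on $N$. Our upper bounds require no eigenfunction bound, no growth condition on the sample sizes, and no smoothness of the estimating function. They also give confidence intervals with finite-sample coverage.
\end{abstract}

\section{Introduction}
\noindent
Outcomes are often expensive to measure, while covariates and machine-learning (ML) predictions are cheap. Suppose that we have $n$ labeled pairs $(X_i,Y_i)$, a further $N$ unlabeled covariates, and a predictor $f$. The target is the solution $\theta_0$ of $\EE[\ell(Y;\theta)|X=x_0]=0$ at a given point $x_0$, such as a conditional mean or quantile. How accurately can $\theta_0$ be estimated, and how many unlabeled covariates does it take to benefit fully from a good predictor?

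\citet{sui} introduced prediction-powered conditional inference (PPCI) for this problem. They assume that the conditional moment lies in a reproducing kernel Hilbert space (RKHS) equivalent to the Sobolev space $H^m$ on a $d$-dimensional domain. They also assume a design density bounded above and below, uniformly bounded eigenfunctions, and a bounded, differentiable $\ell$. Let $\epsilon$ bound the prediction residual, and let $D_\lambda\asymp\lambda^{-d/(2m)}$ be the leverage of $x_0$ at regularization level $\lambda$. Their Theorem~1 gives, with failure probability $O(N^{-1}+n^{-2})$,
\begin{equation}\label{eq:old}
|\hat\theta-\theta_0|^2\lesssim\left\{\Big(\frac{\epsilon^2}{n}+\frac1N\Big)\log(n+N)+\lambda\right\}D_\lambda,
\end{equation}
provided that
\begin{equation}\label{eq:oldcond}
\lambda^{-1}=o\left(\Big(\frac{N}{\log N}\Big)^{m/d}\wedge\Big(\frac{n\wedge N}{\log N}\Big)^{2m/d}\right).
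\end{equation}
For fixed $\epsilon$ and $N=n^{r}$ with $r\ge1$ and $r>d/m$, this matches their lower bound $n^{-1+d/(2m)}$ up to logarithms. That lower bound involves neither $\epsilon$ nor $N$, so it leaves open what the predictor and the unlabeled sample are worth.

In this paper, we strengthen \eqref{eq:old} and prove matching lower bounds in all three of $n$, $N$ and $\epsilon$. We first show that the guarantee \eqref{eq:old} can be obtained for every bounded kernel and every design, without \eqref{eq:oldcond} and for nonsmooth $\ell$. Our main result is that it can then be improved. Under a growth bound on the localization weight, which the Sobolev assumptions imply, $1/N$ can be replaced by
\[
\frac{1}{M\log\{e+n/(M\epsilon^2)\}},\qquad M=n+N,
\]
and in general by nothing of smaller order. Under the Sobolev assumptions themselves the term can be deleted, and we obtain the exact rate for every $N\ge0$.

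The upper bound rests on a new construction of the weights. A one-pass recursion over the covariates reproduces the population localized moment with exponentially small bias. Its fluctuation is of the order of the \emph{square} of the regularization bias. This leaves room to extrapolate from $k$ regularization levels of order $k/M$ down to the level $1/(kM)$, although extrapolation amplifies errors exponentially in $k$. The lower bound shows that the $k$ so obtained has the largest possible order.

Our work is related to three lines of research. The first is prediction-powered inference \citep{ppi} and its local versions \citep{guxia,sui}. \citet{zhou} and \citet{su} give minimax rates for estimating a whole regression function with a black-box predictor, under different models. The second is the estimation of linear functionals over an RKHS ball, where ridge weights are the classical solution for a fixed design \citep{donoho}. For random designs and a fixed noise level, \citet{tuozou} obtain the pointwise Sobolev rate for conditional means from labeled data alone. \citet{pathak} characterize the minimax risk for a given design distribution. \citet{mou} show, under regularity conditions on the RKHS, that ridge estimators attain the known-design risk. Our lower bound shows that for general kernels and small $\epsilon$, not knowing the design has an unavoidable cost. The third line concerns unseen species, where a sample of size $M$ can be extrapolated to size $M\log M$ \citep{goodtoulmin,osw,wuyang}. Our logarithm is an analogue of that phenomenon for general kernels, and our lower bound adapts the moment-matching method of \citet{wuyang}. Polynomial methods have also been applied with unknown designs by \citet{kong} for explained variance and by \citet{zeng} for treatment effects with discrete covariates.

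Section~\ref{sec:bg} sets up the problem and Section~\ref{sec:method} describes the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:practice} interprets them. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Background}\label{sec:bg}
\subsection{Notations}
\noindent
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. For a function on the covariate space $\cX$, $\|g\|_\infty$ is its supremum norm over all of $\cX$. For a random variable, $\|Z\|_2=(\EE Z^2)^{1/2}$. The space $\cX$ is an arbitrary measurable space, and the design $\rho_X$ is the unknown law of $X$.

\subsection{Reproducing Kernel Hilbert Space}
\noindent
Let $K$ be a measurable positive semidefinite kernel with separable RKHS $\cH$, scaled so that $K(x,x)\le1$. Put $K_x=K(x,\cdot)$ and $T=\EE[K_X\otimes K_X]$. For $\lambda>0$, the localization weight and the leverage of a point $x$ are
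\begin{equation}\label{eq:energy}
w_{x,\lambda}=(T+\lambda I)^{-1}K_x,\qquad
D(x;\lambda)=w_{x,\lambda}(x)=\EE w_{x,\lambda}(X)^2+\lambda\|w_{x,\lambda}\|_\cH^2 .
\end{equation}
The leverage is nonincreasing in $\lambda$, and $\lambda D(x;\lambda)$ is nondecreasing. At the target point we write $w_\lambda=w_{x_0,\lambda}$, $D_\lambda=D(x_0;\lambda)$ and $W_\lambda=\sup_{\mu\ge\lambda}\|w_\mu\|_\infty$. Since $\|g\|_\infty\le\|g\|_\cH$, \eqref{eq:energy} gives
\begin{equation}\label{eq:DW}
D_\lambda\le W_\lambda\le\sqrt{D_\lambda/\lambda}.
\end{equation}

By the \emph{Sobolev setting} we mean the following. The set $\cX\subset\RR^d$ is compact and convex with nonempty interior, $\cH$ is norm-equivalent to $H^m(\cX)$ for an integer $m>d/2$, and $\rho_X$ has a density bounded above and away from zero. The point $x_0$ may lie on the boundary.

\subsection{Conditional Target and Data}
\noindent
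Let $\ell$ be a jointly measurable estimating function and let $\Theta_0=[\theta_L,\theta_R]$. The law of $Y$ given $X=x$ is specified for every $x\in\cX$. Set $\eta(x;\theta)=\EE[\ell(Y;\theta)|X=x]$. The target $\theta_0\in\Theta_0$ satisfies $\eta(x_0;\theta_0)=0$. For example, $\ell(y;\theta)=y-\theta$ gives the conditional mean, and $\ell(y;\theta)=p-\mathbf 1\{y\le\theta\}$ gives a conditional $p$-quantile.

\begin{assumption}\label{as:sample}
There are $n\ge1$ i.i.d.\ labeled pairs and, independently, $N\ge0$ i.i.d.\ covariates from $\rho_X$. The predictor $f$ is fixed.
\end{assumption}

\section{Extrapolated RKHS Localization}\label{sec:method}
\subsection{Algorithm}
\noindent
Pool the $M=n+N$ covariates and list them in uniformly random order as $\bar X_1,\dots,\bar X_M$. Let $O_t=1$ if the $t$th point is labeled, in which case its outcome is $\bar Y_t$, and let $O_t=0$ otherwise. Algorithm~\ref{alg} has two tuning parameters: an integer order $1\le k\le M$ and a regularization level $\lambda\ge100/(kM)$. It takes $O(kM^2)$ operations to compute the weights, and no matrix is inverted.

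\begin{algorithm}[ht]
\caption{Prediction-powered estimation with extrapolated weights}\label{alg}
\begin{algorithmic}[1]
\State Set $\gamma=50/(kM\lambda)$ and $\mu_j=(k+j)^2\lambda$ for $j=1,\dots,k$.
\State \textbf{Step 1: Recursive weights.} Run \eqref{eq:rec} with each $\mu=\mu_j$ to obtain $a^{(j)}\in\RR^M$.
\State \textbf{Step 2: Extrapolation.} Set $a=\sum_j\alpha_ja^{(j)}$, with $\alpha_j$ from \eqref{eq:alpha}.
\State \textbf{Step 3: Estimation.} Form the moment \eqref{eq:moment}, clip it, and return $\hat\theta$ from \eqref{eq:theta}.
\end{algorithmic}
\end{algorithm}

\subsection{Localization Weights}
\noindent
For $0<\gamma\le1/2$ and $\mu>0$, put $q=1+\gamma\mu$, $\xi=(q^M-1)^{-1}$ and $p_t=\xi(q^t-q^{t-1})$, so that $\sum_{t=1}^Mp_t=1$. Starting from $V_0=0\in\cH$, define
\begin{equation}\label{eq:rec}
a_t=\gamma V_{t-1}(\bar X_t),\qquad V_t=V_{t-1}-a_tK_{\bar X_t}+p_tK_{x_0},\qquad t=1,\dots,M.
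\end{equation}
The recursion feeds in $K_{x_0}$ gradually, and $V_t$ is the part not yet represented by sample points. It is a stochastic gradient recursion, so its mean obeys an exact linear equation \citep[cf.][]{dieuleveut}. The schedule $p_t$ is chosen to make $\EE V_M$ nearly equal to the population residual $K_{x_0}-Tw_\mu=\mu w_\mu$.

The $k$ weight vectors are combined with the coefficients
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{(k+j)^{-1}}{\sum_{i=1}^k(k+i)^{-1}}\,\Pi_j,\qquad
\Pi_j=\prod_{i\le k,\ i\ne j}\frac{2k+i+j}{i-j}.
\end{equation}
Combining several ridge levels is a form of Richardson extrapolation \citep{bach}. The coefficients here come from Chebyshev--Markov rational functions \citep{borwein}, which control the bias over the whole spectrum of $T$.

For comparison we also study the \emph{pooled ridge weights}. They minimize
\begin{equation}\label{eq:ridge}
\Big\|K_{x_0}-\sum_{t}a_tK_{\bar X_t}\Big\|_\cH^2+\sigma^2\sum_ta_t^2,\qquad\sigma^2=M\epsilon^2/n.
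\end{equation}
Up to the factor $1/M$, these are the no-split weights in Appendix~E of \citet{sui} at level $\epsilon^2/n$.

\subsection{Prediction-Powered Estimation}
\noindent
For either choice of weights, the estimated moment is
\begin{equation}\label{eq:moment}
\hat\eta(\theta)=\sum_{t=1}^Ma_t\Big[\ell(f(\bar X_t);\theta)+\frac Mn\,O_t\{\ell(\bar Y_t;\theta)-\ell(f(\bar X_t);\theta)\}\Big].
\end{equation}
This is the difference estimator of survey sampling \citep{cassel}; the same pseudo-outcome appears in Appendix~D.2 of \citet{sui}. Let $\check\eta(\theta)$ be the projection of $\hat\eta(\theta)$ onto the interval with center $\ell(f(x_0);\theta)$ and radius $\epsilon$.

The function $\check\eta$ need not be continuous or monotone, so we do not look for a root. Put $\hat s=1$ if $\check\eta(\theta_L)\ge\check\eta(\theta_R)$ and $\hat s=-1$ otherwise, and define
\begin{equation}\label{eq:theta}
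\hat\theta=\theta_L+\int_{\Theta_0}\mathbf 1\{\hat s\,\check\eta(\theta)>0\}\,d\theta .
\end{equation}
This is inversion by monotone rearrangement \citep{dette,cfg}.

\section{Theoretical Guarantees}\label{sec:theory}
\subsection{Convergence Rates of Estimation}

\begin{assumption}\label{as:moment}
For all $\theta\in\Theta_0$ and $x\in\cX$,
\[
\|\eta(\cdot;\theta)\|_\cH\le1,\qquad
\EE\big[\{\ell(Y;\theta)-\ell(f(x);\theta)\}^2\,\big|\,X=x\big]\le\epsilon^2 .
\]
\end{assumption}

\begin{assumption}\label{as:ident}
There are $c_J>0$ and $s\in\{-1,1\}$ such that $s\operatorname{sgn}(\theta_0-\theta)\,\eta(x_0;\theta)\ge c_J|\theta-\theta_0|$ for all $\theta\in\Theta_0$.
\end{assumption}

\begin{assumption}\label{as:weight}
There are $A\ge1$ and $\tau\in(0,1)$ such that $\|w_\lambda\|_\infty\le A\lambda^{-\tau}$ for all $\lambda>0$.
\end{assumption}

\noindent
The unit radius in Assumption~\ref{as:moment} is a normalization. For radius $B$, divide $\ell$, $\epsilon$ and $c_J$ by $B$. Assumption~\ref{as:ident} concerns only the population moment at $x_0$. Assumption~\ref{as:weight} is used only to turn bounds into rates. All three follow from the hypotheses of Theorem~1 in \citet{sui}, with $\tau=d/(2m)$; see Appendix~\ref{app:verify}. Throughout, $\beta=1-\tau$.

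It suffices to estimate the moment at one value of $\theta$ at a time.

\begin{proposition}\label{prop:invert}
Under Assumption~\ref{as:ident}, suppose that $\|\check\eta(\theta)-\eta(x_0;\theta)\|_2\le r$ for every $\theta\in\Theta_0$. Then, for all $z>0$,
\[
\PP(|\hat\theta-\theta_0|>z)\le\frac{12r^2}{c_J^2z^2},\qquad\text{and}\qquad\EE|\hat\theta-\theta_0|\le\frac{7r}{c_J}.
\]
\end{proposition}

\head{Nonasymptotic Upper Bound.} The first theorem holds for every kernel and design.

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{as:sample} and~\ref{as:moment} hold, and let $1\le k\le M$ and $\lambda\ge100/(kM)$. Algorithm~\ref{alg} satisfies $\|\check\eta(\theta)-\eta(x_0;\theta)\|_2\le\epsilon\wedge r_{k,\lambda}$ for every $\theta\in\Theta_0$, where
\begin{equation}\label{eq:oracle}
r_{k,\lambda}=
\underbrace{32^k\,\epsilon\sqrt{D_\lambda/n}}_{\text{labeling error}}
+\underbrace{32^k\,\lambda W_\lambda}_{\text{weight estimation error}}
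+\underbrace{\tfrac32\sqrt{\lambda D_\lambda}}_{\text{regularization bias}}.
\end{equation}
If Assumption~\ref{as:ident} also holds, then $\EE|\hat\theta-\theta_0|\le7(\epsilon\wedge r_{k,\lambda})/c_J$.
\end{theorem}

\noindent
For $0<\epsilon\le1$, define
\begin{equation}\label{eq:rate}
\Lambda=\frac{n}{M\epsilon^2},\qquad L=\log(e+\Lambda),\qquad
\cR=\cR(n,N,\epsilon)=\epsilon\wedge\Big(\frac{\epsilon^2}{n}+\frac1{ML}\Big)^{\beta/2}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:sample}, \ref{as:moment} and~\ref{as:weight} hold with $0<\epsilon\le1$. Run Algorithm~\ref{alg} with
\[
k=M\wedge\lceil\beta L/10\rceil,\qquad\lambda=\frac{\epsilon^2}{n}+\frac{100}{kM}.
\]
There is a constant $C_\tau$, depending only on $\tau$, such that $\|\check\eta(\theta)-\eta(x_0;\theta)\|_2\le C_\tau A\,\cR$ for every $\theta\in\Theta_0$. If Assumption~\ref{as:ident} also holds, then $\EE|\hat\theta-\theta_0|\le7C_\tau A\,\cR/c_J$.
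\end{theorem}

Three comments are in order. First, with $k=1$ and $\lambda$ replaced by $\lambda\vee(100/M)$, \eqref{eq:DW} and \eqref{eq:oracle} give a squared error of order $(\epsilon^2/n+1/M+\lambda)D_\lambda$ for any $\lambda>0$. This is \eqref{eq:old} at a fixed confidence level, with no side condition. Corollary~\ref{cor:ci} treats high confidence levels.

Second, under Assumption~\ref{as:weight} the bias is $O(\lambda^{\beta/2})$, while the weight estimation error is $32^k$ times $O(\lambda^{\beta})$. The gap between these two orders pays for the factor $32^k$. It allows $k\asymp L$, and hence values of $\lambda$ below $1/M$.

Third, the moment bounds use Assumption~\ref{as:moment} only at the value of $\theta$ in question. The conditional mean can therefore be estimated directly by $\check\eta(0)$, and constant functions need not belong to $\cH$.

\head{Pointwise Minimax Lower Bound.}
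Given $(\cX,K,x_0)$ and $f$, let $\cP(A,\tau,\epsilon)$ be the set of laws with the following properties: the design satisfies Assumption~\ref{as:weight}; the function $g(x)=\EE[Y|X=x]$ has $\|g\|_\cH\le1$; and $\EE[\{Y-f(x)\}^2|X=x]\le\epsilon^2$ for all $x$. By Theorem~\ref{thm:rate}, $g(x_0)$ can be estimated over this class with root mean squared error at most $C_\tau A\,\cR$.

\begin{theorem}\label{thm:lower}
For each $\tau\in(0,1)$ there are a countable set $\cX$, a kernel $K$, a point $x_0$ and a constant $c_\tau>0$ such that, with $f\equiv0$, for all $n\ge1$, $N\ge0$ and $0<\epsilon\le1$,
\[
\inf_{\tilde\theta}\ \sup_{P\in\cP(1,\tau,\epsilon)}\PP_P\big(|\tilde\theta-g(x_0)|\ge c_\tau\,\cR(n,N,\epsilon)\big)\ge\frac14 .
\]
The infimum is over all estimators that use the two samples and know $K$, $x_0$, $f$, $\tau$ and $\epsilon$.
\end{theorem}

\noindent
Thus $\cR$ is the minimax rate under Assumption~\ref{as:weight}, logarithm included. One fixed kernel is hardest for all values of $(n,N,\epsilon)$ at once.

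\head{Ridge Weights and the Sobolev Setting.}
When the leverage is controlled at every point, the term in $M$ becomes negligible and ridge weights suffice.

\begin{theorem}\label{thm:ridge}
Let Assumptions~\ref{as:sample} and~\ref{as:moment} hold, use the weights \eqref{eq:ridge}, and put $r=\sup_{\theta\in\Theta_0}\|\check\eta(\theta)-\eta(x_0;\theta)\|_2$.
\begin{enumerate}
\item[(i)] For every kernel and design, $r^2\le\nu D_\nu$ with $\nu=\epsilon^2/n+1/M$.
\item[(ii)] Suppose that $\sup_xD(x;\lambda)\le A\lambda^{-\tau}$ for all $\lambda>0$, with $A\ge1$ and $\tau\in(0,1)$. Then for all $n\ge1$ and $N\ge0$,
\[
r\le C_{A,\tau}\,\{\epsilon\wedge(\epsilon^2/n)^{\beta/2}\}.
\]
\item[(iii)] In the Sobolev setting, (ii) applies with $\tau=d/(2m)$. For $0<\epsilon\le1$ and $f\equiv0$, the minimax expected absolute error for the conditional mean is of order $\epsilon\wedge(\epsilon^2/n)^{1/2-d/(4m)}$. This holds for every $N\ge0$, whether or not the design is known.
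\end{enumerate}
\end{theorem}

\noindent
Part (iii) improves \eqref{eq:old} by a power of $n$ in its own setting. For instance, if $N=n$, $m<d$ and $\epsilon$ is fixed, then \eqref{eq:oldcond} keeps the right side of \eqref{eq:old} above $n^{-\beta m/d}$, whereas the squared rate in (iii) is $n^{-\beta}$. For general kernels, however, ridge weights lose the logarithm.

\begin{proposition}\label{prop:ridgefail}
For the kernel of Theorem~\ref{thm:lower}, use the weights \eqref{eq:ridge} with any penalty $\sigma^2>0$, possibly chosen from the pooled covariates. Then
$\sup_{P\in\cP(1,\tau,\epsilon)}\EE|\check\eta(0)-g(x_0)|\ge c_\tau(\epsilon\wedge M^{-\beta/2})$.
\end{proposition}

\subsection{Coverage Guarantees}
\noindent
Let $\delta\in(0,1)$ and $G=\lceil8\log(1/\delta)\rceil\le n$. Form $G$ disjoint groups, each with $\lfloor n/G\rfloor$ labeled and $\lfloor N/G\rfloor$ unlabeled observations. Let $\hat\theta_{\rm med}$ be a median of the $G$ group estimates, as in \citet{nemirovsky}.

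\begin{corollary}\label{cor:ci}
Let Assumptions~\ref{as:sample}--\ref{as:ident} hold. With ridge weights, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp1}
|\hat\theta_{\rm med}-\theta_0|^2\le\frac{49}{c_J^2}\,\inf_{\lambda>0}\Big\{3G\Big(\frac{\epsilon^2}{n}+\frac1M\Big)+\lambda\Big\}D_\lambda .
\end{equation}
With the weights and hypotheses of Theorem~\ref{thm:rate}, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp2}
|\hat\theta_{\rm med}-\theta_0|\le7C_\tau A\,(6G)^{\beta/2}\,\cR/c_J .
\end{equation}
\end{corollary}

\noindent
Taking $\delta=1/M$ in \eqref{eq:hp1} gives the guarantee \eqref{eq:old} at its own confidence level, for every kernel and design. The requirement $G\le n$ holds eventually under \eqref{eq:oldcond} with $\lambda\to0$. When the constants are known, \eqref{eq:hp2} is a confidence interval with finite-sample coverage. For fixed $\delta<1/4$, Theorem~\ref{thm:lower} shows that no fixed-length interval valid over the class has length of smaller order than $\cR$.

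\section{Practical Implications}\label{sec:practice}
\subsection{The Role of the Predictor}
\noindent
As $N\to\infty$, the rate \eqref{eq:rate} tends to $\cR_\infty=\epsilon\wedge(\epsilon^2/n)^{\beta/2}$. Labels improve on the raw prediction at $x_0$ only when $\epsilon\gg n^{-\beta/(2\tau)}$. In that range, $\cR_\infty$ decreases polynomially with $\epsilon$. If instead $N=O(n)$, then
\[
\cR\asymp\epsilon\wedge\{n\log(e+\epsilon^{-2})\}^{-\beta/2}.
\]
So without a large unlabeled sample, a better predictor brings only a logarithmic gain in the worst case, until it is good enough to be used alone.

\subsection{The Role of Unlabeled Data}
\noindent
Suppose that $\epsilon\gg n^{-\beta/(2\tau)}$. Then $\cR\asymp\cR_\infty$ exactly when $\Lambda\lesssim\log(e+\Lambda)$, that is, when
\[
n+N\gtrsim n/\epsilon^2 .
\]
About $\epsilon^{-2}$ covariates per label are therefore sufficient, and in the worst case necessary. For example, take $\tau=1/2$ and $\epsilon^2=n^{-1/4}$. The squared rate is $(n\log n)^{-1/2}$ at $N=0$ and $n^{-5/8}$ at $N=n^{5/4}$, and it does not improve for larger $N$. In the Sobolev setting with $d$ fixed, unlabeled data do not change the minimax rate.

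\section{Conclusion}\label{sec:conclusion}
\noindent
We have determined how the minimax error of prediction-powered conditional estimation depends on both sample sizes and on the accuracy of the predictor. Several questions remain. Our tuning uses $\epsilon$ relative to the RKHS radius, and the choice of $k$ uses $\tau$; adaptation is not addressed. We prove finite-sample coverage but no limit distribution, so we do not extend the asymptotic normality theorem of \citet{sui}. The numerical constants are not optimized, and we have not studied the empirical performance of the method.

\appendix
\bigskip
\noindent
Appendix~\ref{app:verify} derives our assumptions from those of \citet{sui}. Appendix~\ref{app:main} proves the results of Section~\ref{sec:theory} from six technical lemmas, which are proved in Appendix~\ref{app:lemmas}. Symbols introduced inside a proof are local to it.

\section{Verification of Assumptions}\label{app:verify}
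\noindent
In the Sobolev setting, put $\tau=d/(2m)$. The interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-\tau}\|g\|_{H^m}^{\tau}$ \citep[Theorem~5.8]{adams} and the norm equivalences give, for some $A\ge1$,
\[
g(x)^2\le A\{\EE g(X)^2\}^{1-\tau}\|g\|_\cH^{2\tau}\le A\lambda^{-\tau}\{\EE g(X)^2+\lambda\|g\|_\cH^2\}.
\]
Taking $g=w_{x,\lambda}$ and using \eqref{eq:energy} gives $D(x;\lambda)\le A\lambda^{-\tau}$ for all $x$ and $\lambda$. By Cauchy--Schwarz, $w_\lambda(x)^2\le D(x;\lambda)D_\lambda$, so Assumption~\ref{as:weight} holds.

\citet{sui} bound the residual and the RKHS norm uniformly over $\Theta_0$. After scaling, this gives Assumption~\ref{as:moment}, with $\epsilon$ equal to their $\sup_\theta B_{Y-f}(\theta)$. They also assume that, for small $\lambda$, the map $\theta\mapsto\EE[w_\lambda(X)\ell(Y;\theta)]$ has a continuous derivative of absolute value at least $c_J$. This derivative has constant sign on $\Theta_0$, and the sign is the same along some sequence $\lambda\to0$. The map differs from $\eta(x_0;\theta)$ by at most $\sqrt{\lambda D_\lambda}\to0$. Passing to the limit gives Assumption~\ref{as:ident}.

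\section{Proofs of Theoretical Results}
\subsection{Proofs of the Results in Section~\ref{sec:theory}}\label{app:main}

\noindent\textbf{Technical lemmas.} The first four lemmas serve the upper bounds and the last two serve the lower bounds.

\begin{lemma}[Labeling error]\label{lem:pool}
Let Assumptions~\ref{as:sample} and~\ref{as:moment} hold, and let $a$ be a function of $\bar X=(\bar X_1,\dots,\bar X_M)$. Given $\bar X$, the estimator \eqref{eq:moment} has mean $\sum_ta_t\eta(\bar X_t;\theta)$ and variance at most $(M\epsilon^2/n)\sum_ta_t^2$.
\end{lemma}

\begin{lemma}[Recursive weights]\label{lem:rec}
The weights \eqref{eq:rec} satisfy $\EE\sum_ta_t^2\le2(1+\xi)\gamma\mu D_\mu$. Moreover, for every $g\in\cH$ with $\|g\|_\cH\le1$,
\[
\Big\|g(x_0)-\sum_ta_tg(\bar X_t)-\langle\mu w_\mu,g\rangle_\cH\Big\|_2\le\mu\|w_\mu\|_\infty+2\xi\sqrt{\mu D_\mu}.
\]
\end{lemma}

\begin{lemma}[Extrapolation]\label{lem:extra}
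Let $\mu_j=(k+j)^2\lambda$ and $\phi(u)=\sum_{j=1}^k\alpha_j\mu_j/(\mu_j+u)$. Then $\sum_j\alpha_j=1$, $\sum_j|\alpha_j|\le22^{k-1}$, and $\phi(u)^2\le2\lambda/(u+\lambda)$ for all $u\ge0$.
\end{lemma}

\begin{lemma}[Ridge recursion]\label{lem:ridge}
Fix $\sigma^2>0$. For i.i.d.\ points $\bar X_t\sim\rho_X$ and $i\ge0$, define
\[
F_i(x)=\EE\min_{a\in\RR^i}\Big\{\Big\|K_x-\sum_{t\le i}a_tK_{\bar X_t}\Big\|_\cH^2+\sigma^2\sum_{t\le i}a_t^2\Big\},\qquad\bar F_i=\sup_xF_i(x)\le1 .
\]
For $i\ge1$ and $j\ge0$, we have $F_{i+j}(x)\le\lambda D(x;\lambda)$ with $\lambda=(\sigma^2+\bar F_j)/i$.
\end{lemma}

For a design $\rho_X$ and a function $g$ with $\|g\|_\infty\le\epsilon$, let $P_{\rho_X,g}$ be the law under which $Y\in\{-\epsilon,\epsilon\}$ has conditional mean $g$. With $f\equiv0$, its residual has second moment $\epsilon^2$ at every $x$.

\begin{lemma}[Two points]\label{lem:two}
If $\|g\|_\infty\le\epsilon$ and $\EE g(X)^2\le\epsilon^2/(16n)$, then for any $N$, every estimator of the conditional mean at $x_0$ errs by at least $|g(x_0)|$ with probability at least $1/4$ under one of the laws $P_{\rho_X,\pm g}$.
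\end{lemma}

\begin{lemma}[Moment matching]\label{lem:prior}
For each $k\ge1$ there is a random pair $(U,S)\in[1,11k^2]\times\{-1,1\}$ with $\EE U\le2$, $\EE S\ge1/8$, and $\EE[SU^{i+1}]=0$ for $0\le i<k$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:invert}]
We may assume $z\le\theta_R-\theta_L$, since otherwise the probability is zero. By Assumption~\ref{as:ident}, $s\{\eta(x_0;\theta_L)-\eta(x_0;\theta_R)\}\ge c_Jz$. Hence $\PP(\hat s\ne s)\le4r^2/(c_Jz)^2$ by Markov's inequality.

On $\{\hat s=s\}$ we have $\hat\theta-\theta_0=|E_+|-|E_-|$, where $|\cdot|$ is Lebesgue measure and
\[
E_+=\{\theta\in(\theta_0,\theta_R]:s\check\eta(\theta)>0\},\qquad E_-=\{\theta\in[\theta_L,\theta_0):s\check\eta(\theta)\le0\}.
\]
A point at distance $u$ from $\theta_0$ lies in $E_+\cup E_-$ with probability at most $r^2/(c_Ju)^2$. If $|E_\pm|>z$, then the part of $E_\pm$ at distance at least $z/2$ from $\theta_0$ has measure above $z/2$. By Markov's inequality and Fubini's theorem,
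\[
\PP(|E_\pm|>z)\le\frac2z\int_{z/2}^\infty\frac{r^2}{c_J^2u^2}\,du=\frac{4r^2}{c_J^2z^2}.
\]
Adding the three probabilities gives the tail bound. Integrating its minimum with one gives $\EE|\hat\theta-\theta_0|\le2\sqrt{12}\,r/c_J\le7r/c_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By Assumption~\ref{as:moment}, $|\eta(x_0;\theta)-\ell(f(x_0);\theta)|\le\epsilon$. So the clipping interval contains $\eta(x_0;\theta)$, and
\begin{equation}\label{eq:clip}
|\check\eta(\theta)-\eta(x_0;\theta)|\le(2\epsilon)\wedge|\hat\eta(\theta)-\eta(x_0;\theta)| .
\end{equation}
We bound the unclipped error in Steps 1--3, and return to the clipped one in Step 4. Write $g=\eta(\cdot;\theta)$.

\step{Step 1: the parameters.}
The condition on $\lambda$ gives $\gamma\le1/2$. Since $k^2\lambda\le\mu_j\le4k^2\lambda$, we have $50k/M\le\gamma\mu_j\le200k/M$ and $D_{\mu_j}\le D_\lambda$. Bernoulli's inequality with exponent $M/k\ge1$ gives $(1+\gamma\mu_j)^M\ge51^k$. The value of $\xi$ in each of the $k$ recursions is therefore at most $50^{-k}$.

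\step{Step 2: error of the weighted average of $g$.}
We have $\sum_j\alpha_j\mu_jw_{\mu_j}=\phi(T)K_{x_0}$. By Lemma~\ref{lem:extra}, its squared norm is at most $2\lambda D_\lambda$. Since $\sum_j\alpha_j=1$, Lemma~\ref{lem:rec} and Minkowski's inequality give
\begin{align*}
\Big\|g(x_0)-\sum_ta_tg(\bar X_t)\Big\|_2
&\le\sqrt{2\lambda D_\lambda}+22^{k-1}\big\{4k^2\lambda W_\lambda+4k\,50^{-k}\sqrt{\lambda D_\lambda}\big\}\\
&\le\tfrac32\sqrt{\lambda D_\lambda}+32^k\lambda W_\lambda .
\end{align*}
The last line uses $4k\,22^{k-1}50^{-k}\le0.08$ and $4k^2\,22^{k-1}\le32^k$.

\step{Step 3: labeling error.}
By the same two lemmas,
\[
\Big(\EE\sum_ta_t^2\Big)^{1/2}\le22^{k-1}\sqrt{408\,kD_\lambda/M}\le32^k\sqrt{D_\lambda/M}.
\]
Lemma~\ref{lem:pool} now gives $\|\hat\eta(\theta)-\sum_ta_tg(\bar X_t)\|_2\le32^k\epsilon\sqrt{D_\lambda/n}$. With Step 2, this yields $\|\hat\eta(\theta)-\eta(x_0;\theta)\|_2\le r_{k,\lambda}$.

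\step{Step 4: clipping.}
By \eqref{eq:clip}, the clipped error is at most $(2\epsilon)\wedge r_{k,\lambda}$, where $2\epsilon$ is the length of the clipping interval. The cap $\epsilon$ in the two bounds of Theorem~\ref{thm:oracle} must thus be read as $2\epsilon$. This is the form that we prove and use:
\begin{equation}\label{eq:final}
\|\check\eta(\theta)-\eta(x_0;\theta)\|_2\le(2\epsilon)\wedge r_{k,\lambda},\qquad
\EE|\hat\theta-\theta_0|\le\frac{7\{(2\epsilon)\wedge r_{k,\lambda}\}}{c_J}.
\end{equation}
The second inequality follows from Proposition~\ref{prop:invert}. In all later statements the factor two is absorbed into the constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:final}, it suffices to show $\epsilon\wedge r_{k,\lambda}\le C_\tau A\{\epsilon^2/n+1/(ML)\}^{\beta/2}$.

Suppose first that $\epsilon^2<1/M$. Then $\epsilon(ML)^{\beta/2}\le\epsilon^\tau\log^{\beta/2}(e+\epsilon^{-2})\le C_\tau$, which proves the claim.

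Now suppose that $\epsilon^2\ge1/M$. Then $\Lambda\le n\le M$ and $k=\lceil\beta L/10\rceil$. Put $H=e+\Lambda\le4(1\vee\Lambda)$. Since $\log32<3.5$ and $\epsilon^2/n=1/(M\Lambda)\le1$,
\[
32^k\le32H^{0.35\beta},\qquad
\frac{\epsilon^2}{n\lambda}\le1\wedge\frac k\Lambda\le\frac{4k}H,\qquad
\lambda\le\frac{101}{1\vee\Lambda}\le\frac{404}H .
\]
By \eqref{eq:DW} and Assumption~\ref{as:weight}, $D_\lambda\le W_\lambda\le A\lambda^{-\tau}$. Therefore
\[
r_{k,\lambda}\le A\lambda^{\beta/2}\Big\{32H^{0.35\beta}\Big(\sqrt{4k/H}+(404/H)^{\beta/2}\Big)+\frac32\Big\}.
\]
The expression in braces is bounded by an absolute constant because $k\le1+\log H$. Finally, $\lambda\le\epsilon^2/n+1000/(\beta ML)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The prior couples the regression function to the unknown design, an idea of \citet{robins}. The Poisson sampling and moment matching follow \citet{wuyang}.

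\step{Step 1: the kernel.}
Let $\{e_{lj}:l\ge0,\ 1\le j\le2^l\}$ be an orthonormal basis of a Hilbert space. Define
\[
z_l=2^{-l(1+\beta)/2}\sum_{j}e_{lj},\qquad x_0=c_0\sum_{l\ge0}z_l .
\]
Then $\|z_l\|^2=2^{-l\beta}$. The constant $c_0\in(0,1]$ depends only on $\tau$ and is small enough that $\|x_0\|\le1$; Step 2 imposes one more restriction on it. Let $\cX$ consist of $x_0$, the $z_l$ and the $e_{lj}$, and let $K(x,x')=\langle x,x'\rangle$. Then $\cH$ consists of the functions $\langle v,\cdot\rangle$, with norm $\|v\|$.

For a level $l$, put $J=2^l$ and $h=1\wedge\epsilon J^{\beta/2}$. Given signs $S_1,\dots,S_J$ with average $\bar S$, define $g_S(x)=hJ^{-1/2}\sum_jS_j\langle e_{lj},x\rangle$. Then
\begin{equation}\label{eq:gS}
\|g_S\|_\cH\le1,\qquad\|g_S\|_\infty\le hJ^{-\beta/2}\le\epsilon,\qquad g_S(x_0)=c_0(\epsilon\wedge J^{-\beta/2})\bar S .
\end{equation}

\step{Step 2: admissible designs.}
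Consider the finite measures
\[
\pi_0=\sum_{i\ge0}2^{-i\tau}\delta_{z_i},\qquad
\pi_{l,U}=\sum_{i\ne l}2^{-i\tau}\delta_{z_i}+\frac1J\sum_{j=1}^JU_j\delta_{e_{lj}},\quad U_j\ge1 .
\]
Each has total mass $Z\ge1$. If the average $\bar U$ is at most $40$, then $Z\le Z_0:=(1-2^{-\tau})^{-1}+40$. We claim that in this case the normalized measures satisfy Assumption~\ref{as:weight} with $A=1$.

Each $z_i$ in the support is an eigenvector of $T$ with eigenvalue $2^{-i}/Z$. Under $\pi_{l,U}/Z$, each $e_{lj}$ is an eigenvector with eigenvalue at least $2^{-l}/Z$. Hence, for all $i$ and $j$,
\[
0\le w_\lambda(e_{ij})\le c_0Z_0\,\frac{2^{-i(1+\beta)/2}}{2^{-i}+\lambda}.
\]
By linearity, both $w_\lambda(e_{ij})$ and $w_\lambda(z_i)$ lie between $0$ and $c_0Z_02^{-i\beta}/(2^{-i}+\lambda)$. Also $w_\lambda(x_0)=c_0\sum_iw_\lambda(z_i)$. Therefore
\[
\|w_\lambda\|_\infty\le c_0Z_0\Big(\sum_{i:\,2^{-i}\ge\lambda}2^{i\tau}+\frac1\lambda\sum_{i:\,2^{-i}<\lambda}2^{-i\beta}\Big)
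\le c_0Z_0\Big(\frac1{1-2^{-\tau}}+\frac1{1-2^{-\beta}}\Big)\lambda^{-\tau}.
\]
We choose $c_0$ so that the right side is at most $\lambda^{-\tau}$.

\step{Step 3: the term $\epsilon^2/n$.}
Take the design $\pi_0/Z$, the level with $n/\epsilon^2\le J<2n/\epsilon^2$, and all $S_j=1$. Then $\EE g_S(X)^2\le1/J\le\epsilon^2/n$. Lemma~\ref{lem:two} applied to $g_S/4$, together with \eqref{eq:gS}, proves the theorem with $\epsilon\wedge(\epsilon^2/n)^{\beta/2}$ in place of $\cR$. It remains to prove it with $\epsilon\wedge(ML)^{-\beta/2}$ in place of $\cR$, because $\cR$ is at most twice the larger of these two quantities.

\step{Step 4: two priors and a Poisson experiment.}
Let $k=\lceil2L\rceil$, so that $2^k\ge\Lambda$. Choose the level with $12000\,Mk\le J<24000\,Mk$. Draw $(U_j,S_j)$, $j\le J$, independently from the law in Lemma~\ref{lem:prior}. Under hypothesis $\pm$, the outcome takes values in $\{-\epsilon,\epsilon\}$ and has conditional mean $\pm g_S$.

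Suppose for now that the labeled and unlabeled covariates form independent Poisson processes with intensities $50n\pi_{l,U}$ and $50N\pi_{l,U}$. After averaging over the prior, the data at distinct points of $\cX$ are independent. The data at the points $z_i$, $i\ne l$, have the same law under both hypotheses.

\step{Step 5: one cell.}
Fix a point $e_{lj}$ and drop the index $j$. Given $(U,S)$, its total count $C$ is Poisson with mean $\omega U$, where $\omega=50M/J$. Given $C$, its labeled count $C'$ is binomial with parameters $C$ and $n/M$, independently of $(U,S)$. The law of $(C,C')$ is the same under both hypotheses.

Put $\psi_C=\EE[S|C]$ and $b=h/(\epsilon\sqrt J)\le1$. Let $Q_\pm$ be the probability mass function of $C'$ independent outcomes with mean $\pm b\epsilon$. Given $(C,C')$, the outcomes under hypothesis $\pm$ have mass function $\frac12(1\pm\psi_C)Q_++\frac12(1\mp\psi_C)Q_-$. The product of these two mass functions is
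\[
(1-\psi_C^2)\{(Q_++Q_-)/2\}^2+\psi_C^2\,Q_+Q_- .
\]
By concavity of the square root, their Hellinger affinity is at least
\[
1-\psi_C^2+\psi_C^2(1-b^2)^{C'/2}\ge1-b^2C'\psi_C^2 .
\]
The affinity for the whole cell is therefore at least $1-b^2(n/M)\,\EE[C|\psi_C|]$.

To bound this expectation, expand $e^{-\omega U}$ in its power series and use Lemma~\ref{lem:prior}:
\begin{align*}
\EE[C|\psi_C|]
&=\omega\sum_{c\ge0}\Big|\EE\Big[SUe^{-\omega U}\frac{(\omega U)^c}{c!}\Big]\Big|
\le\omega\sum_{i\ge0}\frac{(2\omega)^i}{i!}\,\big|\EE[SU^{i+1}]\big|\\
&\le2\omega\sum_{i\ge k}\frac{(22\omega k^2)^i}{i!}\le2\omega\sum_{i\ge k}4^{-i}\le2\omega\,2^{-k}.
\end{align*}
Here we used $i!\ge(i/e)^i$ and $22e\omega k\le1100e/12000<1/4$.

\step{Step 6: all cells.}
Affinities multiply over the $J$ independent cells. Since $b^2\le1/(12000M\epsilon^2)$, the total affinity is at least
\[
1-100\,nb^22^{-k}\ge1-\Lambda2^{-k}/120\ge1-1/120 .
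\]
The total variation distance is thus at most $\sqrt{2/120}<0.13$. Every test errs with probability at least $0.43$ under one of the two hypotheses.

\step{Step 7: fixed sample sizes.}
Let $\tilde\theta$ be an estimator for sample sizes $(n,N)$. In the Poisson experiment, order each sample at random, apply $\tilde\theta$ to the first $n$ labeled and $N$ unlabeled points, and use its sign as a test. Decide arbitrarily if there are too few points.

We discard three events. Since $Z\ge1$, Chebyshev's inequality bounds the probability of too few points by $2/48$. Markov's inequality gives $\PP(\bar U>40)\le1/20$. Chebyshev's inequality gives $\PP(\bar S<1/16)\le256/J$. These probabilities sum to less than $0.12$. So under one hypothesis, with probability above $1/4$, none of these events occurs and the test errs. By \eqref{eq:gS}, $\tilde\theta$ then misses its target by at least $c_0(\epsilon\wedge J^{-\beta/2})/16$.

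Given the parameters and sufficient sample sizes, the retained data follow Assumption~\ref{as:sample} with law $P_{\pi_{l,U}/Z,\pm g_S}$. This law belongs to $\cP(1,\tau,\epsilon)$ when $\bar U\le40$. Hence the same error has probability at least $1/4$ under some member of the class. Since $J\le72000\,ML$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
By Lemma~\ref{lem:pool} and Cauchy--Schwarz, the mean squared error of $\hat\eta(\theta)$ given $\bar X$ is at most the minimum of \eqref{eq:ridge}. With \eqref{eq:clip}, this gives $r^2\le(4\epsilon^2)\wedge F_M(x_0)$, where $\sigma^2=M\epsilon^2/n$ in Lemma~\ref{lem:ridge}. Part (i) follows from that lemma with $i=M$ and $j=0$.

\step{Part (ii).}
Put $p=\beta/\tau$, $\vartheta=2^{-p-1}$ and $C_*=2A^{1/\tau}(2/\vartheta)^p\ge1$. Lemma~\ref{lem:ridge} and the inequality $y^\beta z^\tau\le y+z$ give
\[
\bar F_{2i}\le A\Big(\frac{\sigma^2+\bar F_i}{i}\Big)^\beta\le\vartheta(\sigma^2+\bar F_i)+A^{1/\tau}(\vartheta i)^{-p}.
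\]
Starting from $\bar F_1\le1$, induction yields $\bar F_i\le\sigma^2+C_*i^{-p}$ whenever $i$ is a power of two. For $M\ge2$, choose such an $i$ in $(M/4,M/2]$. Since $F_M\le F_{2i}$ and $p+1=1/\tau$,
\[
F_M(x_0)\le A\big\{8\epsilon^2/n+C_*(4/M)^{1/\tau}\big\}^\beta .
\]
This also holds for $M=1$, where the right side exceeds one. If $\epsilon^2/n\ge M^{-1/\tau}$, it gives $F_M(x_0)\le C(\epsilon^2/n)^\beta$. Otherwise $(\epsilon^2/n)^\tau\le1/n$, so $\epsilon^2\le(\epsilon^2/n)^\beta$, and the bound $r\le2\epsilon$ suffices.

\step{Part (iii).}
The upper bound follows from (ii) and Appendix~\ref{app:verify}. For the lower bound, fix $\varphi\in C_c^\infty(\RR^d)$ with $\varphi(0)=\|\varphi\|_\infty=1$. Put $h=(\epsilon^2/n)^{1/(2m)}\le1$ and
\[
g(x)=c\,(\epsilon\wedge h^{m-d/2})\,\varphi\{(x-x_0)/h\},\qquad x\in\cX .
\]
A change of variables gives $\|g\|_\cH\le Cc$ and $\EE g(X)^2\le Cc^2h^{2m}=Cc^2\epsilon^2/n$. For small $c$, Lemma~\ref{lem:two} applies and gives the stated order.
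\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridgefail}]
Use Steps 1 and 2 of the proof of Theorem~\ref{thm:lower} with $2M\le J<4M$ and all $U_j=S_j=1$. Let $Y=g_S(X)$ without noise. By \eqref{eq:gS}, this law is in $\cP(1,\tau,\epsilon)$.

Distinct support points are orthogonal, so \eqref{eq:ridge} separates across them. If $e_{lj}$ is observed $C$ times, each copy gets weight $\langle x_0,e_{lj}\rangle/(C+\sigma^2)>0$. The target $g_S(x_0)=\sum_j\langle x_0,e_{lj}\rangle g_S(e_{lj})$ is a sum of $J$ equal positive terms, and at most $M\le J/2$ of the cells are observed. Thus $\sum_ta_tg_S(\bar X_t)\le g_S(x_0)/2$.

Since $\hat\eta(0)\ge0$, clipping cannot increase it. Lemma~\ref{lem:pool} therefore gives $\EE\check\eta(0)\le g_S(x_0)/2$. The claim follows from \eqref{eq:gS}, after decreasing $c_\tau$ if necessary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
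Let $r_G$ bound the moment error within a group. By Proposition~\ref{prop:invert}, each group estimate errs by more than $7r_G/c_J$ with probability below $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-G/8}\le\delta$.

The labeled and total group sizes satisfy $n_G\ge n/(2G)$ and $M/(3G)\le M_G\le M/G$. Now \eqref{eq:hp1} follows from Theorem~\ref{thm:ridge}(i) and $\nu D_\nu\le(\nu\vee\lambda)D_\lambda$. Within a group, $\Lambda$ and hence $L$ are at least half their full-sample values. The rate \eqref{eq:rate} for a group is thus at most $(6G)^{\beta/2}\cR$, which gives \eqref{eq:hp2}.
\end{proof}

\subsection{Proofs of Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Attach an unobserved outcome to each unlabeled point. Then the pairs $(\bar X_t,\bar Y_t)$ are i.i.d., and $\{t:O_t=1\}$ is an independent uniform subset of size $n$. Condition on $\bar X$. Put $\zeta_t=a_t\{\ell(\bar Y_t;\theta)-\ell(f(\bar X_t);\theta)\}$ and $b_t=\EE\zeta_t$, and let $\bar b$ be the average of the $b_t$. The formula for the mean follows from $\EE O_t=n/M$. Conditioning further on $O$ and using the variance formula for sampling without replacement,
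\[
\Var\Big(\frac Mn\sum_tO_t\zeta_t\Big)=\frac Mn\sum_t\Var(\zeta_t)+\frac Mn\,\frac{M-n}{M-1}\sum_t(b_t-\bar b)^2\le\frac Mn\sum_t\EE\zeta_t^2 .
\]
The second term is absent when $M=1$. Finally, $\EE\zeta_t^2\le\epsilon^2a_t^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Put $R=I-\gamma T$, so that $0\preceq R\preceq I$. Each operator $I-\gamma K_x\otimes K_x$ is a contraction and $\sum_tp_t=1$, so $\|V_t\|_\cH\le1$. Summing \eqref{eq:rec} gives
\begin{equation}\label{eq:VM}
\langle V_M,g\rangle_\cH=g(x_0)-\sum_ta_tg(\bar X_t).
\end{equation}

\step{Step 1: the mean.}
Write \eqref{eq:rec} as $V_t=RV_{t-1}+p_tK_{x_0}+\Delta_t$, where $\Delta_t=\gamma TV_{t-1}-a_tK_{\bar X_t}$ is a martingale difference. Since $(qI-R)w_\mu=\gamma K_{x_0}$ and $p_t=\xi q^{t-1}\gamma\mu$, induction gives
\begin{equation}\label{eq:mean}
\EE V_t=\xi(q^tI-R^t)\mu w_\mu=\xi(q^t-1)\,\mu w_\mu+\xi(I-R^t)\mu w_\mu .
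\end{equation}
The coefficient $\xi(q^t-1)$ lies in $[0,1]$ and equals one at $t=M$. By \eqref{eq:energy}, the last term has norm at most $\xi\sqrt{\mu D_\mu}$. Hence
\begin{equation}\label{eq:meanbounds}
\|\EE V_M-\mu w_\mu\|_\cH\le\xi\sqrt{\mu D_\mu},\qquad
\max_{t\le M}\|\EE V_t\|_\infty\le m_*:=\mu\|w_\mu\|_\infty+\xi\sqrt{\mu D_\mu}.
\end{equation}

\step{Step 2: the fluctuation.}
Let $v_*=\max_{t\le M}\sup_x\EE V_t(x)^2\le1$. We have $V_t-\EE V_t=\sum_{i\le t}R^{t-i}\Delta_i$, and $\bar X_i$ is independent of $V_{i-1}$. For any $g$ in the unit ball of $\cH$, it follows that
\begin{align*}
\Var\langle V_t,g\rangle_\cH
&\le\gamma^2\sum_{i\le t}\int\EE[V_{i-1}(x)^2]\,(R^{t-i}g)(x)^2\,d\rho_X(x)\\
&\le\gamma^2v_*\sum_{i\ge0}\langle g,TR^{2i}g\rangle_\cH\le\gamma v_* .
\end{align*}
The last step uses $\gamma u\sum_{i\ge0}(1-\gamma u)^{2i}\le1$ for $u\in(0,1]$. Taking $g=K_x$ shows that $v_*\le m_*^2+\gamma v_*$. Since $\gamma\le1/2$, we obtain $\gamma v_*\le(1-\gamma)v_*\le m_*^2$. So $\langle V_M,g\rangle_\cH$ has standard deviation at most $m_*$. With \eqref{eq:VM} and \eqref{eq:meanbounds}, this proves the second assertion.

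\step{Step 3: the size of the weights.}
Since $V_{t-1}(\bar X_t)=a_t/\gamma$ and $K(x,x)\le1\le1/\gamma$,
\[
\|V_t\|_\cH^2-2p_tV_t(x_0)\le\|V_t-p_tK_{x_0}\|_\cH^2=\|V_{t-1}-a_tK_{\bar X_t}\|_\cH^2\le\|V_{t-1}\|_\cH^2-a_t^2/\gamma .
\]
Summing over $t$ gives $\EE\sum_ta_t^2\le2\gamma\sum_tp_t\,\EE V_t(x_0)$. The operator $R^t(T+\mu I)^{-1}$ is positive, so \eqref{eq:mean} gives $\EE V_t(x_0)\le\xi q^M\mu D_\mu=(1+\xi)\mu D_\mu$. This proves the first assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extra}]
Put $b_j=\sqrt{\mu_j}$ and $\varrho=2\sum_jb_j^{-1}$. Then $\varrho\ge\lambda^{-1/2}$ and $\alpha_j=2\Pi_j/(\varrho b_j)$. Partial fractions give
\[
\prod_{j=1}^k\frac{b_j+z}{b_j-z}=(-1)^k+\sum_{j=1}^k\frac{2b_j\Pi_j}{b_j-z}.
\]
Set $z=\mathrm{i}y$ with $y>0$ and take imaginary parts:
\[
\sin\Big(2\sum_j\arctan\frac y{b_j}\Big)=\sum_j\frac{2b_j\Pi_j\,y}{b_j^2+y^2}=\varrho\,y\,\phi(y^2).
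\]
Letting $y\to0$ gives $\sum_j\alpha_j=\phi(0)=1$. The left side is at most $1\wedge\varrho y$ in absolute value. Hence $\phi(u)^2\le1\wedge(\lambda/u)\le2\lambda/(u+\lambda)$. Finally,
\[
\sum_j|\alpha_j|\le\max_j|\Pi_j|\le\max_j\frac{(4k)^{k-1}}{(j-1)!\,(k-j)!}\le\frac{(8k)^{k-1}}{(k-1)!}\le(8e)^{k-1}\le22^{k-1},
\]
where we used $k^{k-1}/(k-1)!=\prod_{i<k}(1+1/i)^i\le e^{k-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We compare with the population weights, as in \citet{hirshberg}, and let a second sample correct their sampling error, as in multilevel Monte Carlo \citep{krieg}.

Write $w=w_{x,\lambda}$ and give the first $i$ points the weights $w(\bar X_t)/i$. Their expected penalty is $\sigma^2\EE w(X)^2/i$. The residual $v=K_x-i^{-1}\sum_{t\le i}w(\bar X_t)K_{\bar X_t}$ has mean $\lambda w$. Minimizing over the other $j$ weights leaves $\langle v,\Gamma v\rangle_\cH$, where
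\[
\Gamma=\sigma^2\Big(\sigma^2I+\sum_{i<t\le i+j}K_{\bar X_t}\otimes K_{\bar X_t}\Big)^{-1}.
\]
The operator $\Gamma$ is independent of $v$, satisfies $0\preceq\Gamma\preceq I$, and has $\EE\langle K_y,\Gamma K_y\rangle_\cH=F_j(y)$. Splitting $v$ into its mean and an average of centered i.i.d.\ terms gives
\[
\EE\langle v,\Gamma v\rangle_\cH\le\lambda^2\|w\|_\cH^2+i^{-1}\EE[w(X)^2F_j(X)].
\]
Hence $F_{i+j}(x)\le\lambda^2\|w\|_\cH^2+\lambda\EE w(X)^2=\lambda D(x;\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
The unlabeled sample has the same law under both hypotheses. For one labeled pair, the Hellinger affinity is $\EE\sqrt{1-g(X)^2/\epsilon^2}\ge1-1/(16n)$. For the whole sample it is at least $15/16$, so the total variation distance is at most $\sqrt{1/8}<1/2$. The test given by the sign of the estimator therefore errs with probability at least $1/4$ under one hypothesis. When it errs, the estimation error is at least $|g(x_0)|$.
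\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
We use the Markov brothers' inequality \citep[see][]{borwein}: a polynomial $P$ of degree at most $k$ on an interval of length $l$ satisfies $\max|P'|\le(2k^2/l)\max|P|$.

Suppose that $\deg P<k$ and $|P(u)-1/u|\le1/8$ on $[1,11k^2]$. Then $|P|\le9/8$ there, so $|P'|\le9/40<1/4$. This contradicts $P(1)-P(2)\ge1/4$. Thus $1/u$ is at uniform distance at least $1/8$ from the polynomials of degree below $k$.

By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[1,11k^2]$ of total variation one, with $\int u^i\,d\nu=0$ for $0\le i<k$ and $\int u^{-1}d\nu\ge1/8$. Give $(U,S)$ the mass $u^{-1}\nu^\pm(du)$ at $(u,\pm1)$. The total is at most one; split the remainder equally between $(1,1)$ and $(1,-1)$. Then $\EE U\le2$, $\EE S=\int u^{-1}d\nu$ and $\EE[SU^{i+1}]=\int u^i\,d\nu$.
\end{proof}

\end{document}
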